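# Active Completion of High-Rank Matrices with Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix completion saves nothing on a matrix of full rank. Many full-rank similarity and covariance matrices have few degrees of freedom, but these depend on a hierarchy or a graph that is not known in advance. We show that such matrices can be completed from a nearly linear number of *actively* chosen entries. Almost every symmetric $n\times n$ matrix with rank-$r$ interactions along an unknown hierarchy, of any shape, can be recovered exactly from $O(rn\log^3 n)$ entries. This is optimal up to logarithms, and non-active algorithms need $\Omega(n^2)$ entries. The covariance matrix of almost every Gaussian graphical model on an unknown connected graph of degree $d$ can be recovered from $O(d^3n\log^2 n)$ entries, whereas earlier nearly linear bounds required small treewidth. For worst-case hierarchical matrices, we identify a parameter $s$ such that $\tilde\Theta(s(n+1/\epsilon))$ entries are necessary and sufficient to recover all but an $\epsilon$ fraction of the matrix.

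## 1. Introduction

In network measurement, sequence analysis and scientific computing, every entry of a large matrix has a price. One would like to measure a few entries and infer the others. This is well understood for matrices of low rank. Matrices with structure at many scales, however, usually have full rank, and their fine structure occupies a tiny set of entries whose location is unknown.

Krishnamurthy, Balakrishnan, Xu and Singh (2012) showed that active measurement can find this structure in one case. Their clustering algorithm recovers balanced hierarchies with constant blocks, and hence certain matrices of rank $n/\log n$, from $O(n\log^2 n)$ entries. They closed by suggesting that active algorithms could give strong guarantees for matrix completion more generally.

In this paper we establish such guarantees in three settings.

The first is the class of hierarchical matrices used in numerical linear algebra, where each cluster interacts with the remaining objects through an arbitrary block of rank $r$. We recover almost every such matrix exactly, from a nearly optimal number of entries. The hierarchy is unknown and may be arbitrarily unbalanced.

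The second setting has no hierarchy. We only ask that the rows satisfy many short linear dependencies. This covers generic matrices with a sparse inverse on any connected graph, including grids and expanders.

The third setting drops genericity. A hierarchical matrix can then conceal entries, and we determine the resulting cost up to logarithmic factors. None of the results assumes incoherence.

The exact results rest on one observation. Predict the matrix from a few of its rows and columns, and draw an arrow from $x$ to $y$ when the prediction of entry $(x,y)$ is wrong. For generic matrices these arrows form a *transitive* relation. A few measurements can therefore certify that many unmeasured entries are predicted correctly.

## 2. Related Work

Trees can be learned from nearly linearly many adaptive measurements (Pearl & Tarsi, 1986; Eriksson et al., 2011; Krishnamurthy et al., 2012; Emamjomeh-Zadeh & Kempe, 2018). Viewed as completion results, these concern the case $r=1$. In that case they have fewer logarithmic factors than our bounds, and several of them tolerate random noise. Our framework follows the pattern of Krishnamurthy et al.: split a sample, extend the split, and recurse.

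Adaptive completion of a rank-$\rho$ matrix with incoherent column space takes $\tilde O(\rho n)$ entries (Krishnamurthy & Singh, 2013; Balcan & Zhang, 2016). Eriksson et al. (2012) treat high-rank matrices whose columns lie in a union of subspaces, given many more columns than rows. Neither line of work covers the matrices studied here.

Hierarchical matrices are usually constructed from entries (Bebendorf, 2000) or from matrix-vector products (Lin et al., 2011; Chen et al., 2025; Yesypenko, 2026), with the hierarchy supplied as input. Yu et al. (2017) infer a hierarchy from entries heuristically. We know of no earlier recovery guarantee from nearly linearly many entries for general rank and an unknown hierarchy.

The closest work is that of Lugosi et al. (2021), who introduced the problem of learning graphical models from covariance queries. Under a genericity assumption, they find separators by rank computations on a random sample and then recurse. Their cost is nearly linear in $n$ for bounded degree and treewidth, but grows exponentially with the treewidth. Theorem 2 makes this dependence polynomial and allows hidden variables. Theorem 3 removes the treewidth assumption.

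We borrow several tools. Overlapping splits appear in spill trees (Liu et al., 2004), and nested random landmarks in distance oracles (Thorup & Zwick, 2005). Section 3.4 uses sample compression (Littlestone & Warmuth, 1986) and the greedy argument of Kleitman and Winston (1982). Its parameter is modeled on the star number of Hanneke and Yang (2015). The non-active subroutines in Lemma 3 are assembled from ideas of Goreinov and Tyrtyshnikov (2001), Oum and Seymour (2006), and Svitkina and Fleischer (2011). The link between ranks and disjoint paths in Gaussian models is due to Sullivant et al. (2010).

## 3. Main Results

We begin with notation. The objects form a set $V$ of size $n\ge2$. The unknown matrix $W$ is real and symmetric, and $W[X,Y]$ is its submatrix with rows $X$ and columns $Y$. An algorithm reads entries one at a time, and arithmetic is exact and has unit cost. We write $\ell=\lceil\log_2 n\rceil$ and $\gamma=1/(100\ell)$, and $c$ denotes a sufficiently large absolute constant.

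**Definition 1** *A **hierarchy** $\mathcal C$ is a rooted binary tree with leaf set $V$. Its **clusters** are the leaf sets of its nodes. For $r\ge1$, let $\mathcal H(\mathcal C,r)$ be the set of symmetric matrices with $\operatorname{rank}W[D,V\setminus D]\le r$ for every cluster $D$. Its members have **hierarchical rank** at most $r$.*

**Definition 2** *A **pivot** is a pair of sets $I,J\subseteq V$ of equal size, possibly empty or overlapping, such that $W[I,J]$ is invertible. Its **prediction** and **residual** are*
$$L=W[V,J]\,W[I,J]^{-1}\,W[I,V],\qquad E=W-L .$$
*We write $x\to y$ if $|E(x,y)|>\tau$.*

The tolerance $\tau$ is zero except in Lemma 3(i) and Section 3.4. Note that $E(x,y)=0$ if $x\in I$ or $y\in J$. Otherwise,
$$E(x,y)=\pm\frac{\det W[I\cup\{x\},J\cup\{y\}]}{\det W[I,J]}.\tag{1}$$

### 3.1. An Active Completion Framework

Algorithm 1 runs a non-active subroutine $\mathcal A$ on a small sample to find a split of low rank, and then extends the split to the other objects. An object whose side cannot be certified is passed to both recursive calls.

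---

**Algorithm 1** ACTIVECOMPLETE$(\mathcal A,p,C)$, started at $C=V$

1. If $|C|\le p$, read and record $W[C,C]$, and return.
2. Draw a uniformly random $S\subseteq C$ of size $p$ and read $W[S,C]$.
3. Run $\mathcal A$ on $W[S,S]$ to get a partition $S=A_0\cup B_0$ and a pivot inside $S$.
4. Set $A=A_0\cup\{x\in C: u\to x\text{ for some }u\in A_0\}$ and $B=B_0\cup\{y\in C: y\to v\text{ for some }v\in B_0\}$.
5. Record $L[A,B]$, in factored form, as the block on $A\times B$, and its transpose on $B\times A$.
6. Recurse on $C\setminus B$ and on $C\setminus A$.

---

We place two conditions on $W$, with integer parameters $b\ge t\ge1$.

**K1** For every pivot, $x\to y$ and $y\to z$ imply $x\to z$.

**K2** No principal submatrix with more than $b$ rows is the sum of a diagonal matrix and a matrix of rank at most $t$.

K1 excludes accidental cancellations, and Section 3.2 shows that it holds generically. K2 generalizes a bound on the number of children of a cluster. Some such condition is needed, since finding one unusual pair in an otherwise constant matrix takes $\Omega(n^2)$ measurements.

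**Theorem 1** *Let $W$ satisfy K1 and K2, and let $\mathcal A$ have the following property:*

**A1** *For every $S\subseteq V$ with $|S|\ge2$, it returns a partition $S=A_0\cup B_0$ with both parts of size at least $|S|/3$, and a pivot in $S$ of size at most $t$ with no arrow from $A_0$ to $B_0$.*

*Then, with $p=\lceil cb\ell^2\rceil$,* ACTIVECOMPLETE:

**R1** *always recovers $W$ exactly;*

**R2** *reads $O(bn\log^3n)$ entries with probability at least $1-1/n$;*

**R3** *on the same event, takes time $\tilde O(nbt+nT_p/p)$, where $T_p$ is the running time of $\mathcal A$ on $p$ objects.*

The theorem turns any method for splitting a small, fully observed matrix into an active completion algorithm. Randomness affects only the cost. The proof uses two lemmas. A *chain* is a sequence of distinct objects with an arrow from each to every later one.

**Lemma 1** *Assume K1 and K2, and fix $C\subseteq V$ of size $m$. For every pivot of size at most $t$, the set $C$ can be partitioned into at most $b$ chains. Fix these partitions. Call a set **simple** if, for some such pivot, it is a union of one interval, possibly empty, from each chain. There are at most $(n+1)^{4b}$ simple sets. If $S\subseteq C$ is uniformly random of size $p$, then*
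$$\mathbb P(\text{some simple set of size more than }z\text{ misses }S)\le(n+1)^{4b}e^{-zp/m}.\tag{2}$$

**Proof:** By K1, the arrows between distinct objects define a partial order once mutual arrows are oriented by index. On an antichain, $W$ equals $L$ off the diagonal. By K2, antichains therefore have at most $b$ elements, and Dilworth's theorem gives the partition. There are at most $(n+1)^{2t}$ pivots, and at most $(n+1)^{2b}$ choices of intervals for each. A fixed set of size more than $z$ misses $S$ with probability at most $e^{-zp/m}$. ∎

Consider a call on $m$ objects, and let $Z=C\setminus(A\cup B)$. We call its split *good* if $A$ and $B$ are disjoint, $|A|,|B|\ge m/4$, and $|Z|\le9\gamma m$.

**Lemma 2** *As long as all splits are good, the sets that are split have total size at most $6n\ell$, and the sets in all calls have total size at most $8n\ell$.*

**Proof:** Each child has at most $3m/4$ objects, so at most $3\ell$ levels contain a split. The two children have $m+|Z|$ objects in total. Every level therefore has total size at most $(1+9\gamma)^{3\ell}n\le2n$. ∎

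In particular, there are at most $6n\ell/p\le n$ splits up to and including the first one that is not good. It thus suffices to bound the failure probability of each split, given the past, by $n^{-2}$.

**Proof for R1:** Write $x\rightsquigarrow y$ if $x=y$ or $x\to y$. This relation is transitive. Suppose that $x\in A$, $y\in B$ and $x\rightsquigarrow y$. Then $u\rightsquigarrow x\rightsquigarrow y\rightsquigarrow v$ for some $u\in A_0$ and $v\in B_0$. Hence $u\to v$, contrary to A1.

So $A$ and $B$ are disjoint and $W[A,B]=L[A,B]$. Every pair in $C$ that is not recorded in step 5 lies inside $C\setminus B$ or inside $C\setminus A$. Both sets are smaller than $C$, and R1 follows by induction. ∎

**Proof for R2 and R3:** In each chain, $B$ is an initial segment and $A$ is a final segment. Thus $A$, $B$ and $Z$ are simple. Since $Z$ misses $S$, (2) bounds the probability that $|Z|>\gamma m$ by $(n+1)^{4b}e^{-\gamma p}$.

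By Hoeffding's inequality, a fixed set of size below $m/4$ contains a third of $S$ with probability at most $e^{-p/72}$. Each of $A$ and $B$ contains a third of $S$. A union bound over simple sets shows that the split is good with probability at least $1-n^{-2}$.

A call on $m$ objects reads at most $pm$ entries. Apart from $\mathcal A$, it takes time $\tilde O(tpm)$. Lemma 2 now gives both claims. ∎

### 3.2. Hierarchical Matrices and Graphical Models

To apply Theorem 1 we need a subroutine, and we need to verify K1 and K2. The next two lemmas do this, and are proved in the appendix.

**Lemma 3** *Let $H$ have hierarchical rank at most $r$, and suppose that $|W(x,y)-H(x,y)|\le\eta$ for all $x,y$. On $p$ objects, A1 can be achieved:*

*(i) with $t=r$, in time $p^{O(r)}$, provided $\tau\ge(r+1)^2\eta$;*

*(ii) with $t=3r+1$, in time $2^{O(r)}\operatorname{poly}(p)$, if $\eta=0$;*

*(iii) with $t=O(r^2)$, if $\eta=0$, by a randomized algorithm that takes time $\operatorname{poly}(p)$ with probability at least $1-e^{-p}$.*

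The family $\mathcal H(\mathcal C,r)$ has a standard parametrization by nested bases. Each non-root cluster $D$ has a matrix $U_D$ with $|D|$ rows and $r$ columns. If $D$ has children $D_1,D_2$, then
$$U_D=\begin{pmatrix}U_{D_1}R_{D_1}\\U_{D_2}R_{D_2}\end{pmatrix},\qquad W[D_1,D_2]=U_{D_1}M_DU_{D_2}^{T},$$
where the first equation is omitted at the root. The free parameters are the $r\times r$ matrices $R_D$ and $M_D$, the rows $U_{\{x\}}$, and the diagonal of $W$.

Every choice gives a member of $\mathcal H(\mathcal C,r)$, because the columns of $W[D,V\setminus D]$ lie in the span of $U_D$. Conversely, every member is obtained by letting $U_D$ span exactly these columns. "Almost every" refers to Lebesgue measure on the parameters.

**Definition 3** *Let $G$ be a graph whose vertex set contains $V$. Let $K$ be positive definite, with off-diagonal entries that are nonzero exactly on the edges of $G$. Then $W=K^{-1}[V,V]$ is a **covariance matrix on $G$**, and vertices outside $V$ are **hidden**. It is **faithful** if, for all $X,Y\subseteq V$, the rank of $W[X,Y]$ is the largest number of vertex-disjoint paths from $X$ to $Y$. Paths with one vertex are allowed.*

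**Lemma 4** *(a) Almost every $W\in\mathcal H(\mathcal C,r)$ satisfies K1, and satisfies K2 with $b=2t+1$ for every $t$.*

*(b) For every $G$, almost every $K$ gives a faithful matrix. If $G$ is a forest, every $K$ does.*

*(c) Let $W$ be faithful on a connected graph of maximum degree $d$. Then it satisfies K1, and satisfies K2 with $b=2dt+1$ for every $t$. If the graph has treewidth $w$, then $W$ has hierarchical rank at most $w+1$.*

Substituting Lemmas 3 and 4 into Theorem 1 gives the following.

**Theorem 2** *For every hierarchy $\mathcal C$ and almost every $W\in\mathcal H(\mathcal C,r)$,* ACTIVECOMPLETE *recovers $W$ exactly without knowing $\mathcal C$. With high probability, and depending on the subroutine, it uses either*

- *$O(rn\log^3n)$ entries and $2^{O(r)}\tilde O(n)$ time, or*
- *$O(r^2n\log^3n)$ entries and $\operatorname{poly}(r)\,\tilde O(n)$ time.*

*The same holds for every faithful covariance matrix, with or without hidden vertices, on an unknown connected graph of treewidth at most $r-1$ and degree at most $d$. In this case the number of entries is multiplied by $d$ and the time by $\operatorname{poly}(d)$.*

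The first bound is optimal up to logarithms. For $r\le n$, the family contains all symmetric matrices of rank $r$, so it has dimension at least $rn/2$.

Activeness is also essential. Every hierarchy has two sibling leaves $x,y$. The parameter $M_{\{x,y\}}$ affects only the entry for this pair, so that entry must be read. After a random relabeling the pair is uniformly distributed. A non-active algorithm therefore succeeds with probability at most the fraction of pairs that it reads.

Hierarchies with constant blocks are a special case. If the similarities are positive and increase strictly down the tree, with the diagonal as the last level, then $W$ is the covariance of a Gaussian random walk down that tree. By Lemma 4(b), no genericity is needed for them.

### 3.3. Completion Without a Hierarchy

The covariance matrix of a model on an expander has no balanced split of low rank. Its rows do satisfy many short linear relations, and these are enough.

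**Definition 4** *Fix $k\ge1$. A **dependency** on $J\subseteq V$ is a nonzero vector $g$ with at most $k+1$ nonzero coordinates and $g^TW[V,J]=0$. A dependency of minimal support is a **circuit**. Let $N(J)$ be the span of the dependencies on $J$. For $\kappa\ge1$, we call $W$ **$(k,\kappa)$-redundant** if $N(J)$ has codimension at most $\kappa|J|$ for every nonempty $J$.*

Circuits span $N(J)$. The *closure* of a circuit $g$ is the set of all $v$ such that the row $W[v,J]$ lies in the span of the rows of $W[\operatorname{supp}g,J]$.

The subspace $N(J)$ reveals which sets of at most $k+1$ rows of $W[V,J]$ are dependent. So it determines all circuits. It also determines their closures: if $g$ has support $I\cup\{x\}$ with $x\notin I$, then $v$ is in the closure exactly when $v\in I$ or the rows $I\cup\{v\}$ are dependent.

To *evaluate* a circuit $g$ at $v$, we compute $g^TW[V,v]$ by reading at most $k+1$ entries if $v$ is in the closure. Otherwise we declare the value to be zero and read nothing.

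---

**Algorithm 2** ACTIVECIRCUITS$(k)$

1. Order $V$ at random. For $0\le h\le\ell$, let $J_h$ be the first $\min(2^h,n)$ objects and write $N_h=N(J_h)$.
2. Read $W[V,J_0]$ and compute $N_0$. Choose coordinate vectors spanning a complement of $N_0$, and read the corresponding rows of $W$.
3. For $h=0,\dots,\ell-1$:
   - (a) Choose a basis of $N_h$ consisting of circuits, and evaluate each on $J_{h+1}\setminus J_h$.
   - (b) Compute $N_{h+1}$ from these values.
   - (c) From the basis, select circuits forming a basis of a complement of $N_{h+1}$ in $N_h$. Evaluate them on all of $V$.
4. Solve for $W$ from the rows found in steps 2 and 3(c), together with $g^TW=0$ for $g\in N_\ell$.

---

**Theorem 3** *Let $W$ be $(k,\kappa)$-redundant and satisfy K1, and K2 with $t=k$. Then* ACTIVECIRCUITS *always recovers $W$ exactly, reads $O(\kappa kb\,n\log^2n)$ entries in expectation, and runs in time $n^{O(k)}$.*

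*In particular, let $G$ be any connected graph on $V$ of degree at most $d$. Every faithful covariance matrix on $G$, and hence almost every one, can be recovered together with $G$ from $O(d^3n\log^2n)$ entries in expectation.*

A model on a $d$-regular graph has more than $dn/2$ parameters. For bounded degree, the bound is therefore optimal up to the factor $\log^2n$.

**Proof:** We first show that evaluation is correct. Let $g$ be a circuit on $J_h$ with support $I\cup\{x\}$, where $x\notin I$, scaled so that $g_x=1$. The rows of $W[I,J_h]$ are independent, so there is a pivot $(I,J')$ with $J'\subseteq J_h$.

For this pivot, $g^TW$ is row $x$ of $E$. Indeed, both are obtained from row $x$ of $W$ by subtracting the unique combination of the rows $I$ that cancels it on $J'$. Likewise, the closure of $g$ is the set of objects with no arrow into $J_h$, and it contains $x$.

Suppose $g^TW[V,v]\ne0$, so that $x\to v$. If $v$ had an arrow into $J_h$, then by K1 so would $x$. Hence $v$ is in the closure, and evaluation is correct.

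By linearity, step 3(a) determines $g^TW[V,J_{h+1}]$ for *every* $g\in N_h$. All dependencies on $J_{h+1}$ lie in $N_h$, so step 3(b) can be carried out by enumerating supports, in time $n^{O(k)}$. At the end, $g^TW$ is known for a set of vectors $g$ that spans $\mathbb R^V$. This determines $W$.

We next bound the size $z_h$ of the largest closure at level $h<\ell$. Apply Lemma 1 with $C=V$, and consider the chains of the pivot $(I,J')$. In each chain, the objects after the first member of the closure lie outside $J_h$. So the closure is covered by $b$ objects and a simple set that misses $J_h$. Integrating (2) gives
$$\mathbb E z_h=O(b\ell n/2^h).$$

Step 3(a) evaluates at most $n$ circuits. Given $J_h$, each other object enters $J_{h+1}$ with probability at most $2^{h+1}/n$. The conditional expected cost is therefore at most $(k+1)2^{h+1}z_h$.

Step 3(c) evaluates at most $\operatorname{codim}N_{h+1}\le\kappa2^{h+1}$ circuits, each at cost at most $(k+1)z_h$. So each of the $\ell$ levels costs $O(\kappa kb\,n\ell)$ in expectation. Step 2 costs $O(\kappa n)$.

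Finally, let $W=K^{-1}$ be faithful on $G$. For $i\notin J$, row $i$ of $K$ is a dependency on $J$ with at most $d+1$ nonzero coordinates. These rows are independent, so $W$ is $(d,1)$-redundant. Lemma 4(c) supplies K1 and $b=2d^2+1$. The graph is read from $W^{-1}$. ∎

### 3.4. Completion Without Genericity

We now return to hierarchical matrices and drop K1 and K2. Exact recovery can then require $\Omega(n^2)$ entries, so we allow an $\epsilon$ fraction of errors. The obstacle that remains is a matching concealed behind a matrix of low rank.

Fix tolerances $0\le\tau\le\tau'$. The noiseless case is $\tau=\tau'=0$.

**Definition 5** *A **$t$-star** of size $s$ consists of distinct objects $x_1,\dots,x_s,y_1,\dots,y_s$ and an $s\times s$ matrix $\Lambda$ of rank at most $t$, such that $|W(x_i,y_j)-\Lambda_{ij}|$ is at most $\tau$ for $i\ne j$ and exceeds $\tau'$ for $i=j$. The **star number** $s_t(W)$ is the largest size of a $t$-star.*

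In the noiseless case, a matrix of rank $\rho$ has $s_t\le\rho+t$. A faithful covariance matrix on a connected graph of degree $d$ has $s_t=O(dt)$, although its rank is $n$ (Appendix B). The parameter is also stable: $s_t(W+R)\le s_{t+\rho}(W)$ for every symmetric $R$ of rank $\rho$, however coherent.

Given $s$ and $\epsilon$, put $\delta=\gamma/s$ and $p=\lceil cs\ell^3\rceil$. We replace step 4 of Algorithm 1 by Algorithm 3.

---

**Algorithm 3** EXTEND, for a call on $m=|C|$ objects

1. *Prune.* Set $A^+=B^+=C$. Apply these rules for as long as possible:
   - if $u\in A_0$ has at least $\delta m$ out-neighbors in $B^+$, delete them from $B^+$;
   - if $v\in B_0$ has at least $\delta m$ in-neighbors in $A^+$, delete them from $A^+$.
2. *Test.* Draw $p$ independent uniform objects of $C$ and read their rows in $C$. Put $x\in A^+$ in $A$ if at most $2\delta p$ of the draws are out-neighbors of $x$ in $B^+$. Put $y\in B^+$ in $B$ if at most $2\delta p$ of the draws are in-neighbors of $y$ in $A^+$. Assign each object of $A\cap B$ to just one side, making the sizes as equal as possible.
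3. *Clean.* Repeatedly draw $(x,y)$ uniformly from $C\times C$ and read that entry. If $x\in A$, $y\in B$ and $|E(x,y)|>\tau'$, read rows $x$ and $y$ in $C$, delete the out-neighbors of $x$ from $B$, and delete the in-neighbors of $y$ from $A$. Stop after $q=\lceil c\ell^2m/(\epsilon n)\rceil$ consecutive draws without a deletion.

---

**Theorem 4** *Let $\mathcal A$ satisfy A1 on $W$, let $s\ge\max(t,s_t(W))$, and let $0<\epsilon<1$. With probability at least $1-1/n$,* ACTIVECOMPLETE *with* EXTEND:

**R1** *recovers all but $\epsilon n^2$ entries to within $\tau'$;*

**R2** *reads $O(sn\log^4n+(s/\epsilon)\log^3n)$ entries;*

**R3** *takes time $\tilde O(ts(n+1/\epsilon)+nT_p/p)$.*

By Lemma 3(i), this applies with $t=r$ to *every* matrix of hierarchical rank $r$. It also applies to every symmetric matrix within $\tau/(r+1)^2$ of one in each entry. The terms $n$ and $1/\epsilon$ are added rather than multiplied, so $\tilde O(sn)$ measurements leave at most $n$ wrong entries.

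**Proof:** We examine the three steps of one call.

*Pruning.* Let $A^*$ be the set of $x\in A^+$ with fewer than $\delta m$ out-neighbors in $B^+$. Define $B^*$ symmetrically. There are no arrows from $A_0$ to $B_0$, so pruning never deletes an object of $A_0$ from $A^+$ or an object of $B_0$ from $B^+$. When it stops, $A_0\subseteq A^*$ and $B_0\subseteq B^*$.

Each rule is applied at most $1/\delta$ times. For fixed $W$ and $C$, the pair $(A^*,B^*)$ is determined by $I$, $J$ and the two sets of objects that triggered a rule. It therefore belongs to a family of at most $(n+1)^{4/\delta}$ pairs that does not depend on $S$.

A fixed set of size below $(1-\gamma)m$ contains $S$ with probability at most $e^{-\gamma p}$. A fixed set of size below $0.3m$ contains a third of $S$ with probability at most $e^{-p/450}$. Since $\gamma p\ge cs\ell^2/100$ and $1/\delta=100s\ell$, a union bound shows that, with probability at least $1-n^{-4}$,
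$$|A^*\cup B^*|\ge(1-\gamma)m,\qquad|A^*|,|B^*|\ge0.3m .$$

*Testing.* By Chernoff's bound, two statements hold except with probability $2me^{-\delta p/3}\le n^{-4}$. All objects of $A^*$ and $B^*$ pass their tests, and every object that passes has at most $4\delta m$ neighbors of the kind tested.

After $A\cap B$ is divided, either the sizes differ by at most one or the smaller side has lost nothing. So both sides still have at least $0.3m$ objects.

*Cleaning.* Let $(x_1,y_1),(x_2,y_2),\dots$ be the pairs that cause deletions. Since $x_i\to y_i$, both objects are deleted, so all of these objects are distinct. For $i<j$, the objects $x_j$ and $y_j$ survived the $i$th deletion. Hence $|E(x_i,y_j)|\le\tau$ and $|E(x_j,y_i)|\le\tau$.

The pairs thus form a $t$-star, with $\Lambda$ taken from $L$, and there are at most $s$ of them. Each side loses at most $4\delta ms=4\gamma m$ objects. The split is therefore good, and Lemma 2 applies.

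Suppose that at the start of cleaning, or just after a deletion, more than $\epsilon nm/(12\ell)$ pairs of $A\times B$ have $|E|>\tau'$. The next $q$ draws miss all of them with probability at most $e^{-c\ell/12}$. There are at most $s+1\le n$ such moments. So, except with probability $n^{-4}$, at most $\epsilon nm/(12\ell)$ such pairs remain at the end.

The call fails with probability at most $3n^{-4}\le n^{-2}$. If no call fails, the number of wrong entries, counting transposes, is at most $2\cdot\frac{\epsilon n}{12\ell}\cdot6n\ell=\epsilon n^2$. This is R1.

A split reads $O(pm+sq)$ entries and spends $\tilde O(t)$ time per entry outside $\mathcal A$. Summing with Lemma 2 gives R2 and R3. ∎

Both terms in R2 are necessary, even for hierarchical rank one. The proof is in Appendix C.

**Theorem 5** *There is a constant $c_0>0$ with the following property. Let $\tau=\tau'=0$, $s\ge\max(2t,80)$ and $s/n^2\le\epsilon\le c_0/s$. Suppose an algorithm errs on at most $\epsilon n^2$ entries, with probability at least $0.9$, for every matrix of hierarchical rank one with $s_t\le s$. Then it reads $\Omega(s(n+1/\epsilon))$ entries in the worst case.*

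### 3.5. Some Practical Considerations

Algorithm 1 stores its answer in $\tilde O(pn)$ numbers and never forms the full matrix. Its correctness under K1 does not depend on $b$, so $p$ can be increased whenever a split is seen not to be good. Algorithm 2 does not need to know $b$ or $\kappa$.

The main limitation is precision. Theorems 1–3 test residuals for equality with zero, so they assume exact entries. Theorem 4 allows small entrywise errors, with the star number measured at the corresponding tolerances. None of our results covers the constant-variance noise that Krishnamurthy et al. (2012) handle in their block model. We have not evaluated the algorithms experimentally.

## 4. Discussion

Our results show that active measurement can complete broad classes of full-rank matrices from nearly as few entries as they have parameters, while also discovering their structure. Several questions remain. Can $\tilde O(rn)$ entries be combined with a running time polynomial in $r$? Can the time $n^{O(d)}$ in Theorem 3 be reduced to a fixed polynomial, or the factor $d^3$ to $d$? Finally, is there a quantitative form of K1 under which the exact algorithms tolerate statistical noise?

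## Appendix

### A. Proof of Lemma 3

For every $P\subseteq V$ with $|P|\ge2$, some cluster $D$ satisfies
$$|P|/3\le|D\cap P|\le2|P|/3.\tag{3}$$
To find it, descend from the root into the child with more of $P$, and stop as soon as the upper bound holds.

**(i)** By (3), $S$ has a partition $A_0\cup B_0$ of the required balance with $\operatorname{rank}H[A_0,B_0]\le r$. We first show that a suitable pivot exists. If $\tau=0$, take a largest invertible submatrix of $W[A_0,B_0]$.

If $\tau>0$, maximize $|\det W[I,J]|/\tau^{|I|}$ over $I\subseteq A_0$ and $J\subseteq B_0$ with $|I|=|J|\le r+1$. Break ties toward smaller size, and give the empty matrix determinant one.

Suppose the maximizer has size $r+1$. By Cramer's rule, all entries of $W[I,J]^{-1}$ are smaller than $1/\tau$ in absolute value. The least singular value of $W[I,J]$ then exceeds $\tau/(r+1)\ge(r+1)\eta$. But $W[I,J]$ is within $(r+1)\eta$, in operator norm, of the singular matrix $H[I,J]$, a contradiction. So the size is at most $r$, and maximality and (1) give $|E|\le\tau$ on $A_0\times B_0$.

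The algorithm tries every pivot in $S$ of size at most $r$. For each $v\in S$, it computes the set of objects of $S$ reachable from $v$ along arrows, including $v$. If one of these sets has size in $[p/3,2p/3]$, it serves as the first part. Otherwise the algorithm unites the sets of size below $p/3$, one at a time, until the union has size at least $p/3$. This union has size below $2p/3$, and no arrow leaves it within $S$.

For the pivot found above, one of the two cases succeeds, because everything reachable from $A_0$ lies in $A_0$.

**(ii) and (iii)** The cut-rank function $f(X)=\operatorname{rank}W[X,S\setminus X]$ is symmetric and submodular (Oum & Seymour, 2006). It changes by at most one when one object is moved. Submodular functions can be minimized in polynomial time (Grötschel et al., 1981).

We maintain $U\subseteq S$ with $f(U)\le t$, starting from $U=S$. While $|U|>2p/3$, we split $U$ into two nonempty parts with $f\le t$ and keep the larger. At the end we return $U$, $S\setminus U$, and a largest invertible submatrix of $W[U,S\setminus U]$.

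If $f(U)<t$, split off one object. If $f(U)=t$, choose $P\subseteq S\setminus U$ of size $t$ such that the rows of $W[P,U]$ are independent. Then $f(Y)\ge|Y\cap P|$ for all $Y\subseteq S\setminus U$. Suppose we find $X\subseteq S$ with
$$f(X)<\min(|P\cap X|,|P\setminus X|).\tag{4}$$
By submodularity and symmetry,
$$f(U\cap X)\le f(U)+f(X)-f\big(S\setminus(U\cup X)\big)\le t+f(X)-|P\setminus X|<t .$$
In the same way, $f(U\setminus X)<t$. Neither set can equal $U$, so they form the required split.

It remains to find $X$. Let $X^*=D\cap S$, where $D$ is given by (3) for $P$. Then $f(X^*)\le r$.

For (ii), $t=3r+1$, so $X^*$ satisfies (4). We try every value of $X\cap P$ and minimize $f$ subject to it.

For (iii), let $t$ be the least even integer above $cr^2$. Split $P$ into random halves $P_1,P_2$ and minimize $f(X)-\Delta(X)$, where
$$\Delta(X)=|P_1\cap X|-|P_2\cap X|=|P_2\setminus X|-|P_1\setminus X| .$$
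A negative value implies (4). The variable $|P_1\cap X^*|$ is hypergeometric, and by (3) each of its values has probability $O(t^{-1/2})$. So $|\Delta(X^*)|>r$ with probability at least $1/2$. In that case $X^*$ or its complement gives a negative value.

We repeat until this happens. At most $p$ successes are needed in all, so $10p$ trials suffice with probability at least $1-e^{-p}$. ∎

### B. Proof of Lemma 4 and the Bound on the Star Number

We use two observations.

*A criterion for K1.* For $y\in V$, let $W_\lambda=W+\lambda W[V,y]W[y,V]$. Suppose that, for every $y$ and all small $\lambda$, each minor that vanishes on $W$ also vanishes on $W_\lambda$. Then K1 holds.

To see this, fix a pivot and let $E_\lambda$ be the residual of $W_\lambda$. Differentiating the formula in Definition 2 gives
$$\frac{d}{d\lambda}E_\lambda(x,z)\Big|_{\lambda=0}=E(x,y)\,E(y,z).$$
If $x\to y\to z$, then $x\notin I$, $z\notin J$, and this derivative is nonzero. If $E(x,z)$ were zero, then by (1) and the hypothesis $E_\lambda(x,z)$ would be zero for all small $\lambda$. Hence $x\to z$.

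*Pairing.* Any even set of vertices in a tree can be paired by edge-disjoint paths. Take a pairing of least total length. If two paths shared an edge, pairing their ends on each side of that edge would reduce the length.

**(a)** Each minor is a polynomial in the parameters. So for almost every $W$, the only vanishing minors are those that vanish on all of $\mathcal H(\mathcal C,r)$. The block $W_\lambda[D,V\setminus D]$ is $W[D,V\setminus D]$ multiplied by a matrix on the left if $y\in D$, and on the right otherwise. Hence $W_\lambda\in\mathcal H(\mathcal C,r)$, and the criterion gives K1.

For K2, take any $2t+2$ objects and pair them by edge-disjoint paths in the hierarchy. Let $X$ contain one end of each path and $Y$ the other. Each cluster separates at most one pair, so the adjacency matrix of this matching belongs to $\mathcal H(\mathcal C,r)$. Its minor on $X\times Y$ is nonzero, and hence so is that of $W$. Since $X$ and $Y$ are disjoint, no change of the diagonal brings the rank on these objects below $t+1$.

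**(b)** Let $\bar V$ be the vertex set of $G$, and let $|X|=|Y|$. Jacobi's identity gives $\det W[X,Y]=\pm\det K[\bar V\setminus Y,\bar V\setminus X]/\det K$. Each nonzero term of the numerator decomposes into disjoint paths linking $X$ to $Y$ and a permutation of the uncovered vertices. Grouping terms by their paths gives
$$\det K\cdot\det W[X,Y]=\sum_{\Pi}\pm\det K[\bar V\setminus\Pi,\bar V\setminus\Pi]\prod_{e\in\Pi}K_e,\tag{5}$$
where $\Pi$ ranges over systems of $|X|$ vertex-disjoint paths from $X$ to $Y$. If there is no such system, the minor vanishes for every $K$.

In a forest there is at most one system, because an edge is used exactly when one of its sides contains an odd number of vertices of $X\triangle Y$. Principal minors of $K$ are positive, so (5) is nonzero whenever a system exists. This proves the claim for forests.

In a general graph, setting the weights outside one system to zero reduces (5) to the forest case. So (5) is a nonzero polynomial in $K$ whenever a system exists, and it vanishes only on a null set.

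**(c)** By the Sherman–Morrison formula, $W_\lambda$ arises from a small change of $K_{yy}$. A minor that vanishes on a faithful $W$ has no path system, so by (5) it also vanishes on $W_\lambda$. This gives K1.

For K2, pair any $2dt+2$ objects by edge-disjoint paths in a spanning tree, with ends $X$ and $Y$ as before. Each vertex lies on at most $d$ of these $dt+1$ paths, so no $t$ vertices meet them all. Menger's theorem and faithfulness give $\operatorname{rank}W[X,Y]>t$.

For the hierarchical rank, take a tree decomposition of width $w$. Attach each $x\in V$ as a leaf to a bag that contains it. Make the tree rooted and binary by duplicating bags, and restrict it to these leaves. For each cluster $D$, a single bag meets every path from $D$ to $V\setminus D$. Hence $\operatorname{rank}W[D,V\setminus D]\le w+1$. ∎

**The star number.** In the setting of (c), with $\tau=\tau'=0$, we show that $s_t\le(2d+6)t+1$. Take a $t$-star of size $s$. The matrix $(W(x_i,y_j))$ has rank at least $s-t$, so there are $s-t$ disjoint paths from the $x_i$ to the $y_j$. For disjoint index sets $P$ and $Q$, the block on $\{x_i\}_{i\in P}\times\{y_j\}_{j\in Q}$ agrees with $\Lambda$. So at most $t$ disjoint paths join these two sets.

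Among the paths from $x_i$ to $y_j$ with $i\ne j$, at least a third have pairwise disjoint index pairs. There are therefore at most $3t$ of them, and at least $s-4t$ paths join some $x_i$ to $y_i$.

Suppose $s-4t\ge2(d+1)t+2$. Pair $2(d+1)t+2$ of these $x_i$ by edge-disjoint paths. Continue each path from its end $x_j$ to $y_j$. This gives $(d+1)t+1$ walks between disjoint index sets, with each vertex on at most $d+1$ of them. Menger's theorem then yields $t+1$ disjoint paths, a contradiction. ∎

### C. Proof of Theorem 5

Let $k=\lfloor s/4\rfloor\ge20$, and suppose the algorithm reads at most $Q$ entries. We use adjacency matrices of at most $k$ vertex-disjoint complete bipartite graphs. They have rank at most $2k$, so $s_t\le2k+t\le s$. They have hierarchical rank at most one, as we see by making each bipartite graph, and each of its sides, a cluster.

*The term $sn$.* Fix $k$ groups of $a=\lfloor n/(2k)\rfloor$ anchors. Join each of the remaining objects, of which there are at least $n/2$, to an independent uniformly random group.

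Guess the group of $x$ by choosing the pattern closest to its output row. A wrong guess implies at least $a\ge n/(4k)$ wrong entries in that row. So when the algorithm succeeds, at most $4k\epsilon n\le c_0n$ guesses are wrong. The expected fraction of correct guesses is therefore at least $0.9(1-2c_0)$.

Now let $Q_x$ count the entries read between $x$ and the anchors. Fix the other objects' groups and the algorithm's randomness. Until it sees a one in row $x$, the algorithm behaves independently of the group of $x$. So the guess is correct with probability at most $1/4+1/k+\mathbb P(Q_x>k/4)$. If $Q\le nk/100$, this averages to at most $0.38$, a contradiction for small $c_0$.

*The term $s/\epsilon$.* Let $a=\lceil n\sqrt{10\epsilon/k}\rceil$ and $g=\lfloor n/(2a)\rfloor$. The bounds on $\epsilon$ give $g=\Theta(\sqrt{k/\epsilon})$, and $g\ge2k$ for small $c_0$. Take two disjoint families of $g$ groups of size $a$. They define a $g\times g$ grid of cells. Fill $k$ random cells, in distinct rows and columns, with ones, and fill their transposes likewise.

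When the algorithm succeeds, it makes at most $ka^2/10$ errors. A majority vote in each cell then misclassifies at most $k/5$ cells. By reading one entry in each of at most $2k$ cells classified as filled, it touches at least $4k/5$ filled cells. So the expected number of filled cells touched by these $Q+2k$ measurements exceeds $k/2$.

Given the other filled cells, each filled cell is uniform over at least $g^2/4$ positions. It has no effect on the algorithm until it is touched. So it is touched with probability at most $4(Q+2k)/g^2$. Hence $Q+2k\ge g^2/8$. Since $2k\le g$ and $g\ge40$, we get $Q=\Omega(g^2)=\Omega(s/\epsilon)$. ∎
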